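# Tilt Margins of Geometric Quadrotor Control with Multidimensional Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal planning with a geometric controller needs a bound on the position error, and this bound depends on the tilt between the thrust axis and the commanded force. This paper studies the tilt margin, the threshold on persistent tilt below which a horizon-independent bound exists. The setting is the standard unsaturated thrust law with diagonal position and velocity gains. First, for scalar gains, the tangent of the margin is shown to be exactly twice the damping ratio. For diagonal gains, the exact limit of quadratic Lyapunov analysis is computed, the gains for which it equals the margin are characterized, and the tangents of the two angles are shown to agree up to an absolute factor. Second, multidimensional and scalar gains are compared. At a common damping ratio, pairwise distinct natural frequencies strictly enlarge the margin. For fixed, rationally independent frequencies, the improvement factor tends to about 1.266 as the damping tends to zero. In contrast, over any box of gains that admits critical damping, the unique maximizer of the margin is scalar.

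## I. Introduction

A quadrotor can be certified against a signal temporal logic (STL) specification by planning a reference whose robustness exceeds a bound on the tracking error. Yuan and Liu [1] take this route with the geometric controller of [2], replacing its scalar gains by diagonal matrices in order to tighten the bound. In their analysis the attitude affects the position only through the misalignment of the thrust axis. How much misalignment can the position loop tolerate, and can matrix gains increase that amount?

Existing Lyapunov analyses estimate the misalignment force by its norm. In [1] and [3], the tilt reduces the certified decay rate, and the loss is integrated over the attitude transient. This produces an exponential factor that deteriorates as the attitude loop slows down. For a related controller, Lopez [4] shows that attitude error both lowers the convergence rate and acts as a disturbance. Alternatively, ellipsoidal invariant sets are computed under an assumed bound on the attitude error in [5] and [6]. All of these conditions are sufficient ones, and none locates the tilt at which an error bound ceases to exist.

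Related effects are known in other fields. In rotor dynamics, a constant circulatory force causes a whirling instability that anisotropic supports can suppress [7], [8], and the constant-tilt calculation below is of that classical type. For time-varying perturbations, stability radii are studied in [9], the conservatism of quadratic Lyapunov functions in [10], and worst-case planar switching in [11]. The multipliers used below follow the ideas of the circle criterion [12] and of real-parameter scalings [13].

The contributions are as follows. *1)* The tilt margin for scalar gains is exactly $\arctan(k_v/\sqrt{mk_p})$, and the undisturbed closed loop exhibits this threshold when its attitude gains are small. *2)* For all diagonal gains, the range of tilts certified by a quadratic Lyapunov function is determined exactly, and the tangent of the true margin is determined up to an absolute factor. *3)* The light-damping limit of the margin is computed for rationally independent natural frequencies. *4)* The problem of maximizing the margin is solved over every gain box that admits critical damping, and scalar gains are shown to be suboptimal when the admissible damping is sufficiently light.

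Section II fixes the model, and Section III defines the margin. Section IV analyzes it, Section V treats gain selection, and Section VI evaluates three examples. Section VII concludes. Proofs are given in the appendices.

## II. Preliminaries

**Notation:** The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $\mathrm i$ is the imaginary unit. For $n\in\mathbb R^3$, the skew-symmetric matrix $\hat n$ satisfies $\hat na=n\times a$, and $\vee$ inverts the hat map. Norms are Euclidean or induced. Signals are measurable, and differential equations hold almost everywhere.

### A. Quadrotor Dynamics Model

A quadrotor with mass $m$, position $p$, attitude $R\in\mathrm{SO}(3)$ and thrust $f$ obeys
$$m\ddot p=-mge_3+fb_3,\qquad b_3=Re_3 .$$
As in [1], the thrust is not saturated.

### B. Geometric Control

For a $\mathcal C^4$ reference $p_d$, let $e_p=p-p_d$, $e_v=\dot e_p$ and $w=m(ge_3+\ddot p_d)$. The thrust law is
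$$f=F_d^\top b_3,\qquad F_d=-K_pe_p-K_ve_v+w,$$
where $K_p=\operatorname{diag}(k_{p_j})$ and $K_v=\operatorname{diag}(k_{v_j})$ are positive definite. The gains are *scalar* if $K_p=k_pI$ and $K_v=k_vI$. The position error satisfies
$$m\ddot e_p=b_3b_3^\top F_d-w. \tag{1}$$
For each axis, define
$$\Omega_j=\sqrt{k_{p_j}/m},\qquad \kappa_j=\frac{k_{v_j}}{\sqrt{mk_{p_j}}},\qquad \gamma_j=\kappa_j\Omega_j .$$
Thus $\Omega_j$ is the natural frequency and $\kappa_j$ is twice the damping ratio.

The attitude loop is needed only in Remark 1 and Section IV-E. Following [2] with heading $e_1$, the desired attitude $R_d$ has its third column along $F_d$ and its second along $F_d\times e_1$. Let $G=R_d^\top R$, and let $J$ be the inertia matrix. With positive diagonal gains $K_R$ and $K_\omega$, the torque of [1] gives
$$\dot G=G\hat e_\omega,\qquad J\dot e_\omega=-\tfrac12(K_RG-G^\top K_R)^\vee-K_\omega e_\omega . \tag{2}$$

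## III. Problem Statement

The *tilt* $\vartheta(t)$ is the angle between $b_3(t)$ and $F_d(t)$, with $\vartheta=0$ when $F_d=0$. For $\theta\in[0,\pi/2)$, a *$\theta$-motion* is a solution of (1) with $\vartheta(t)\le\theta$. Nothing else is assumed about $b_3$, so the tilt may come from a transient, a torque disturbance or an imperfect attitude controller.

**Definition 1.** Fix $b>0$. An angle $\theta$ is *tolerable* if one constant bounds $\|e_p(t)\|$ for all $t\ge0$, all references with $\|\ddot p_d\|\le b$, and all $\theta$-motions with $e_p(0)=e_v(0)=0$. The *tilt margin* $\theta^*$ is the supremum of the tolerable angles.

At an angle that is not tolerable, no horizon-independent STL robustness margin covers the tracking error, even from a perfect initial position and velocity.

*Objective 1:* Determine $\theta^*$ from the gains, and obtain tracking-error bounds below it.

*Objective 2:* Decide when multidimensional gains give a larger margin than scalar gains.

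## IV. Tilt Margin Analysis

### A. Linear Representation

The thrust vector is an orthogonal projection of $F_d$, so the force error is perpendicular to the thrust. A norm estimate discards this fact. Keeping it makes the problem linear.

**Lemma 1** (see Appendix I). *The $\theta$-motions are exactly the solutions of*
$$(I+\hat n(t))(m\ddot e_p+w)=F_d,\qquad \|n(t)\|\le\tan\theta . \tag{3}$$
*For a given motion, one can take $\|n\|=\tan\vartheta$.*

Let $x_j=k_{p_j}e_{p,j}$, $y_j=\sqrt{mk_{p_j}}\,e_{v,j}$, $z=(x,y)$ and $a=m\ddot e_p$. For $w=0$, equation (3) becomes
$$\dot x_j=\Omega_jy_j,\qquad \dot y_j=\Omega_ja_j,\qquad x_j+\kappa_jy_j+a_j+d_j=0,\qquad d=n\times a. \tag{4}$$
Write (4) as $\dot z=\mathbf A(n)z$, and let $\mathbf B\delta=(0,\operatorname{diag}(\Omega_j)\delta)$. For general $w$,
$$\dot z=\mathbf A(n)z+\mathbf BD(n)w,\qquad D(n)=(I+\hat n)^{-1}-I. \tag{5}$$

**Proposition 1** (see Appendix I). *An angle $\theta$ is tolerable if and only if (4) is exponentially stable, uniformly over all signals with $\|n\|\le\tan\theta$. The tolerable angles form the interval $[0,\theta^*)$, which does not depend on $b$. For each $\theta<\theta^*$ there are $c,\alpha>0$ such that every $\theta$-motion satisfies*
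$$\|z(t)\|\le c\Big(e^{-\alpha t}\|z(0)\|+\int_0^te^{-\alpha(t-s)}\|w(s)\|\sin\vartheta(s)\,ds\Big). \tag{6}$$

System (4) has no preferred direction. Its axes are therefore labeled so that $\kappa_1\le\kappa_2\le\kappa_3$.

### B. Optimal Quadratic Lyapunov Function

For scalar gains, (4) and $a^\top d=0$ give the identity
$$\frac{\kappa}{\Omega}\frac{d}{dt}\Big(\|x\|^2+\kappa x^\top y+\big(1+\tfrac{\kappa^2}{2}\big)\|y\|^2\Big)=\|d\|^2-\kappa^2\|a\|^2-\|x+a\|^2 .$$
The right side is negative definite when $\|n\|<\kappa$. When $\|n\|=\kappa$, it vanishes on a circular whirl at the natural frequency. To extend this to diagonal gains, define $T>0$ by
$$T(\kappa,\kappa',r)^2=\kappa\kappa'\left[\frac{\kappa+\kappa'r}{\kappa r+\kappa'}+\frac{(r^2-1)^2}{r(\kappa r+\kappa')^2}\right], \tag{7}$$
and set
$$T_{ij}=T(\kappa_i,\kappa_j,\Omega_j/\Omega_i),\qquad T_0=\min_{r>0}T(\kappa_1,\kappa_2,r).$$

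**Proposition 2** (see Appendix II). *For all positive diagonal gains:*

*(a) $T_0\le\tan\theta^*\le\min_{i\ne j}T_{ij}$.*

*(b) System (4) has a positive-definite quadratic form whose derivative is negative definite for every $\|n\|\le\tan\theta$ if and only if $\tan\theta<T_0$.*

*(c) $\tan\theta^*=T_0$ if and only if $T_{ij}=T_0$ for some $i\ne j$ with $(\kappa_i,\kappa_j)=(\kappa_1,\kappa_2)$.*

Hence $T_0$ is the best lower bound that depends only on the damping ratios. For given damping ratios, equality requires a frequency ratio to lie in a finite set. Quadratic Lyapunov functions are therefore strictly conservative for almost all diagonal gains.

Since $T(\kappa,\kappa,r)^2=\kappa^2+(r-1)^2/r$, the following is immediate.

**Corollary 1.** *For scalar gains,*
$$\theta^*=\arctan\frac{k_v}{\sqrt{mk_p}} .$$
*More generally, if $\kappa_1=\kappa_2$, then $\tan\theta^*\ge\kappa_1$, with equality exactly when two axes of least damping ratio have identical gains. In particular, at a common damping ratio, pairwise distinct frequencies give a strictly larger margin than scalar gains.*

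**Remark 1.** For $\tan\theta<T_0$, the constants in (6) can be computed from the explicit function $\mathcal V$ in (II.4). Indeed, $\sqrt{\mathcal V}$ is a norm that contracts along (4) at the rate $\alpha=\min\{-\dot{\mathcal V}/2:\mathcal V=1,\ \|n\|\le\tan\theta\}$.

Along (2), the energy $\mathcal E=\frac12e_\omega^\top Je_\omega+\frac12\operatorname{tr}(K_R(I-G))$ is nonincreasing. It is at least $\frac12h_R(1-\cos\vartheta)$, where $h_R=\min_{i\ne j}(k_{R_i}+k_{R_j})$ [1, Appendices II and VI]. If $\mathcal E(0)\le\frac12h_R(1-\cos\theta)$ with $\theta<\theta^*$, then (6) holds as long as the closed loop is defined, with constants independent of the attitude gains. No claim is made that (6) is numerically smaller than earlier bounds at small tilt.

### C. Order of the Margin

The upper bound in Proposition 2(a) can be poor when the frequencies are far apart. Nevertheless, no choice of frequencies improves on $T_0$ by more than a bounded factor.

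**Proposition 3** (see Appendix III). *Let $\sigma=\sqrt{\kappa_1\min\{\kappa_2,\,1+\kappa_1\}}$. There is an absolute constant $C$ such that, for all positive diagonal gains,*
$$\tfrac23\sigma\le T_0\le\tan\theta^*\le C\sigma .$$
*If $\kappa_2\ge1$, one may take $C=3\sqrt2$.*

The general constant produced by the proof is very large and has not been optimized. If only one axis is lightly damped, the margin has order $\sqrt{\kappa_1}$, whereas the small-gain theorem gives order $\kappa_1$ (Section VI).

### D. Light-Damping Limit

Let $\psi_1,\psi_2,\psi_3$ be independent uniform angles. For $c_1,c_2,c_3>0$, define
$$\Lambda(c)=\min_{\lambda_j\ge0,\ \sum\lambda_j=1}\ \frac{\sum_jc_j\lambda_j}{\mathbb E\sqrt{1-\big|\sum_j\lambda_je^{\mathrm i\psi_j}\big|^2}},$$
where a quotient with zero denominator is $+\infty$.

**Proposition 4** (see Appendix IV). *Fix $\Omega_1,\Omega_2,\Omega_3$ linearly independent over $\mathbb Q$, and let $\kappa_j=\varepsilon c_j$. Then $\varepsilon^{-1}\tan\theta^*\to\Lambda(c)$ as $\varepsilon\to0$. For $c=(1,1,1)$, the limit is*
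$$\Lambda_0=\Big(\mathbb E\sqrt{1-\tfrac19\big|e^{\mathrm i\psi_1}+e^{\mathrm i\psi_2}+e^{\mathrm i\psi_3}\big|^2}\Big)^{-1}\ge\sqrt{3/2}.$$

The binomial series and the even moments $3,15,93,639,\dots$ of the three-step planar random walk [14] give $\Lambda_0\approx1.266$. For scalar gains, the corresponding limit is $1$. In the setting of Proposition 4, every $T_{ij}$ stays bounded away from zero, and the destabilizing tilt constructed in the proof is quasi-periodic.

### E. Sharpness for the Undisturbed Closed Loop

Definition 1 allows arbitrary tilt signals. For scalar gains, the controller's own attitude transient already produces the threshold.

**Proposition 5** (see Appendix V). *Let the position and velocity gains be scalar, $J$ diagonal, $p_d$ constant, and $\theta^*<\theta<\pi/2$. For every $\Gamma>0$ and all sufficiently small $\eta>0$, the closed loop with attitude gains $(\eta^2K_R,\eta K_\omega)$ has solutions that start arbitrarily close to*
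$$e_p=e_v=e_\omega=0,\qquad G=\exp(\theta\hat e_1),$$
*and reach $\|e_p\|>\Gamma$ while $F_d\times e_1$ and $F_d\times e_3$ remain nonzero.*

**Remark 2.** The forced term of the bound $\mathcal L_1$ in [1, Section IV-A] lacks the exponential factor found in [3, Theorem 11]. Proposition 5 shows that this factor cannot be dropped for general gains.

To see this, take $K_R$ with distinct entries, $k_{R_1}$ being the largest. The state above then meets the initial conditions of [1] for suitable parameters. In the notation of [1], the bound is at most $\alpha_2\overline{\mathcal V}_2^{1/2}/\alpha_0$ in the limit $\overline{\mathcal V}_1\to0$. Under the scaling, $\alpha_0$ is unchanged, $\alpha_2\propto\eta^{-1}$ and $\overline{\mathcal V}_2\propto\eta^2$. This limit is thus independent of $\eta$, while $\Gamma$ is arbitrary. The example does not concern the particular gains and small initial errors simulated in [1].

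## V. Optimization-based Control Gains

As in [1], the gains are restricted to a box. Here the objective is the margin.

**Problem 1.** Maximize $\theta^*$ subject to $0<\underline k_p\le k_{p_j}\le\bar k_p$ and $0<\underline k_v\le k_{v_j}\le\bar k_v$ for $j=1,2,3$.

Let $\bar\kappa=\bar k_v/\sqrt{m\underline k_p}$. By Corollary 1, the best scalar design has $\tan\theta^*=\bar\kappa$.

**Proposition 6** (see Appendix VI).

*(a) If $\bar\kappa\ge2$, the unique solution of Problem 1 is $K_p=\underline k_pI$, $K_v=\bar k_vI$.*

*(b) For every fixed ratio $\bar k_p/\underline k_p>1$, the supremum over the box satisfies*
$$\liminf_{\bar\kappa\to0}\ \bar\kappa^{-1}\sup\tan\theta^*\ge\Lambda_0 .$$

## VI. Numerical Examples

The values in this section are evaluations of the formulas above. The baseline is the small-gain theorem, applied with the norm bound $\sin\theta\,\|F_d\|$ on the force error. On axis $j$ and at frequency $\Omega_j/\sqrt s$, the squared gain from force error to $F_d$ is $(s^2+\kappa_j^2s)/((s-1)^2+\kappa_j^2s)$. Maximizing over $s$ and $j$ gives the baseline condition $\cos\theta>2/(1+\sqrt{1+2\kappa_1^2})$.

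| Case | Small gain | $\arctan T_0$ | $\arctan T_{12}$ |
|---|---|---|---|
| 1: Scalar gains, critical damping | $60^\circ$ | $63.43^\circ$ | $63.43^\circ$ |
| 2: Optimized gains of [1] | $51.7^\circ$ | $54.64^\circ$ | $54.64^\circ$ |
| 3: Equal frequencies, $\kappa=(0.01,1,1)$ | $0.57^\circ$ | $5.5^\circ$ | $5.7^\circ$ |

The margin lies between the last two columns. Case 2 uses $m=4.34$, $K_p=\operatorname{diag}(25.2,24.6,25.3)$ and $K_v=\operatorname{diag}(14.7,14.7,14.8)$. There, Proposition 2 gives $1.40900\le\tan\theta^*\le1.40902$.

## VII. Conclusion

With scalar gains and unsaturated thrust, the geometric position loop tolerates exactly those tilt bounds whose tangent is less than twice the damping ratio. With diagonal gains, the two smallest damping ratios determine the quadratic Lyapunov limit exactly, and the tangent of the true margin up to an absolute factor. Separating the natural frequencies brings an improvement that no common quadratic Lyapunov function detects, although scalar gains remain optimal in a box that admits critical damping. An exact formula for general diagonal gains, the best constant in Proposition 3, and the light-damping limit at general resonant frequencies remain open.

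## Appendix I. Proof of Lemma 1 and Proposition 1

**Lemma 1.** Let $u=m\ddot e_p+w$. For a $\theta$-motion with $F_d\ne0$, the vector $u=b_3b_3^\top F_d$ is nonzero, $F_d-u\perp u$, and $\|F_d-u\|=\|u\|\tan\vartheta$. Then $n=u\times F_d/\|u\|^2$ satisfies $n\times u=F_d-u$ and $\|n\|=\tan\vartheta$. If $F_d=0$, take $n=0$.

Conversely, suppose $F_d=u+n\times u$. If $u\ne0$, put $b_3=u/\|u\|$. Then $b_3b_3^\top F_d=u$, $b_3^\top F_d>0$ and $\tan\vartheta=\|n\times u\|/\|u\|\le\|n\|$. If $u=0$, then $F_d=0$ and $b_3=e_3$ will do. ∎

**Proposition 1.** Since $\|D(n)\|=\|n\|/\sqrt{1+\|n\|^2}$, uniform exponential stability and variation of constants in (5) give (6). Hence $\theta$ is tolerable.

The converse is a Perron-type argument. Let $\theta$ be tolerable, and let $\Phi$ be the transition matrix of (4). All constants below are independent of $n$ and $t$.

Any motion can be continued after time $t$ with $n=0$, and then $\max_{0\le s\le1}\|x(t+s)\|$ is a norm of $z(t)$. So $z$ is uniformly bounded on the motions in Definition 1. Subtract the response of (5) to $w=mge_3$ from the response to a general $w$, and take the supremum over smooth $\ddot p_d$ with $\|\ddot p_d\|\le b$. This gives
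$$\int_0^t\|\Phi(t,s)\mathbf BD(n(s))\|\,ds\le C_1 .$$
Now $\mathbf A(n)-\mathbf A(0)=-\mathbf BD(n)\,[\,I\ \ \operatorname{diag}(\kappa_j)\,]$, the matrix $\mathbf A(0)$ is Hurwitz, and
$$\Phi(t,r)=e^{\mathbf A(0)(t-r)}+\int_r^t\Phi(t,s)\big(\mathbf A(n(s))-\mathbf A(0)\big)e^{\mathbf A(0)(s-r)}ds .$$
Integration over $r$ yields $\int_0^t\|\Phi(t,r)\|\,dr\le C_2$.

Use $\Phi(t,0)=\Phi(t,r)\Phi(r,0)$ twice. Since $\mathbf A$ is bounded, averaging over $r\in[0,\min\{1,t\}]$ gives $\|\Phi(t,0)\|\le C_3$. Integrating over $r\in[0,t]$ then gives $t\|\Phi(t,0)\|\le C_2C_3$. Thus $\|\Phi(L,0)\|\le\frac14$ for one $L$ and all signals. The signal class is shift invariant, so uniform exponential stability follows.

By Grönwall's inequality, $\|\Phi(L,0)\|\le\frac12$ still holds for a slightly larger $\theta$. The tolerable set contains $0$, and is therefore $[0,\theta^*)$. ∎

## Appendix II. Proof of Proposition 2

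**Step 1: Constant tilt.** Let $n$ be constant, of norm $\rho$, and perpendicular to axes $i$ and $j$. The characteristic polynomial of (4) on these two axes is proportional to
$$(\lambda^2+\gamma_i\lambda+\Omega_i^2)(\lambda^2+\gamma_j\lambda+\Omega_j^2)+\rho^2\lambda^4 .$$
It has the root $\mathrm i\nu$, $\nu>0$, exactly when
$$Z_iZ_j=-\rho^2,\qquad Z_l=X_l+\mathrm i\kappa_l\sqrt{1+X_l},\qquad X_l=\Omega_l^2/\nu^2-1. \tag{II.1}$$
The imaginary and real parts of (II.1) have the unique solution
$$\nu^2=\frac{\gamma_i\Omega_j^2+\gamma_j\Omega_i^2}{\gamma_i+\gamma_j},\qquad \rho^2=\frac{\gamma_i\gamma_j}{\nu^2}+\frac{\gamma_j}{\gamma_i}\Big(1-\frac{\Omega_i^2}{\nu^2}\Big)^2=T_{ij}^2. \tag{II.2}$$
So (4) has a nonzero periodic solution with $\|n\|=T_{ij}$. This proves the upper bound in (a).

**Step 2: Multipliers.** From now on, $X_1,X_2$ are parameters unrelated to the actual frequencies, and $Z_j=X_j+\mathrm i\kappa_j\sqrt{1+X_j}$. The map $X\mapsto X/\sqrt{1+X}$ is an increasing bijection from $(-1,\infty)$ to $\mathbb R$. For $\xi\ge0$, define $X_1\ge0\ge X_2$ by
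$$\frac{X_1}{\kappa_1\sqrt{1+X_1}}=\xi=-\frac{X_2}{\kappa_2\sqrt{1+X_2}} .$$
Then $\arg Z_1+\arg Z_2=\pi$. On the bounded interval $[0,\xi_0)$ where both $|X_j|<\kappa_j$, put
$$h_j=\sqrt{\kappa_j^2-X_j^2},\qquad \mu_j=(X_j+\kappa_j^2/2)/h_j .$$

At $\xi=0$ one has $\mu_1-\mu_2=(\kappa_1-\kappa_2)/2\le0$. As $\xi\to\xi_0$, at least one $h_j$ tends to zero. If $h_1\to0$, then $\mu_1\to+\infty$. If $h_2\to0$, then $X_2\to-\kappa_2>-1$, so $\mu_2\to-\infty$. Hence $\mu_1-\mu_2\to+\infty$, and $\mu_1=\mu_2=:\mu$ at some $\xi$. Fix this $\xi$, taking $\xi=0$ if $\kappa_1=\kappa_2$. Otherwise $\xi>0$.

For every real $X$,
$$X^2+\kappa_j^2(1+X)-2\mu h_jX-h_j^2=(X-X_j)^2. \tag{II.3}$$
At $X=X_j$, this reads $|Z_j|^2-2\mu h_jX_j-h_j^2=0$. Therefore $|Z_1|/h_1$ and $-|Z_2|/h_2$ are the two roots of $q^2-2\mu\cos(\arg Z_1)\,q-1$. It follows that $Z_1Z_2=-|Z_1||Z_2|=-h_1h_2$. With $s_j=1+X_j$ and $r_0=\sqrt{s_2/s_1}$, Step 1 gives
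$$h_1h_2=T(\kappa_1,\kappa_2,r_0)^2 .$$

Next, (II.3) with $j=1$ and $X=X_2$, together with $\kappa_1\le\kappa_2$, gives $h_1^2+2\mu X_2h_1-|Z_2|^2\le0$. The only positive root of $h^2+2\mu X_2h-|Z_2|^2$ is $h_2$. Hence $h_1\le h_2$.

**Step 3: Lyapunov function.** Set $(X_3,s_3,h_3)=(X_2,s_2,h_2)$ and $(\tilde\kappa_1,\tilde\kappa_2,\tilde\kappa_3)=(\kappa_1,\kappa_2,\kappa_2)$. Define
$$\mathcal V=\sum_j\frac{W_j}{h_j\Omega_j},\qquad W_j=\kappa_jx_j^2+\tilde\kappa_j^2x_jy_j+\kappa_j\big(s_j+\tfrac12\tilde\kappa_j^2\big)y_j^2. \tag{II.4}$$
Each $W_j$ is positive definite, because $s_j>0$ and $\tilde\kappa_j\le\kappa_j$. Substitute $d_j=-(x_j+\kappa_jy_j+a_j)$, $\mu h_j=X_j+\tilde\kappa_j^2/2$ and $h_j^2=\tilde\kappa_j^2-X_j^2$. Comparing coefficients shows that
$$\dot W_j/\Omega_j=d_j^2-2\mu h_ja_jd_j-h_j^2a_j^2-(x_j+s_ja_j)^2-(\kappa_j^2-\tilde\kappa_j^2)y_j^2 .$$

Let $H=\operatorname{diag}(h_j)$. The matrix $H^{-1/2}\hat nH^{-1/2}$ is the hat of the vector
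$$\big(n_1/\sqrt{h_2h_3},\ n_2/\sqrt{h_1h_3},\ n_3/\sqrt{h_1h_2}\big),$$
so its norm is at most $\|n\|/\sqrt{h_1h_2}$. Thus $\sum_jd_j^2/h_j\le\frac{\|n\|^2}{h_1h_2}\sum_jh_ja_j^2$. Since also $a^\top d=0$,
$$\dot{\mathcal V}\le-\Big(1-\frac{\|n\|^2}{h_1h_2}\Big)\sum_jh_ja_j^2-\sum_j\frac{(x_j+s_ja_j)^2+(\kappa_j^2-\tilde\kappa_j^2)y_j^2}{h_j}. \tag{II.5}$$

If $\|n\|^2<h_1h_2$, the right side vanishes only when $a=x=0$, and then $d=y=0$. By compactness, (4) is uniformly exponentially stable when $\tan^2\theta<h_1h_2$. This holds for all frequencies, so Step 1 implies $T(\kappa_1,\kappa_2,r)^2\ge h_1h_2$ for every $r$. Consequently,
$$T_0^2=h_1h_2=|Z_1||Z_2|. \tag{II.6}$$
This proves (a) and the sufficiency in (b).

**Step 4: Necessity in (b).** Let $V$ be a quadratic form as in (b). For a diagonal sign matrix $S$, the matrix $S\hat nS$ is skew-symmetric with norm $\|n\|$. So $V(Sx,Sy)$ is another such form. Averaging over the eight sign matrices gives one of the type $\sum_jV_j(x_j,y_j)$, with derivative
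$$\sum_j\Omega_j\big(y_j\partial_{x_j}V_j+a_j\partial_{y_j}V_j\big).$$
In (4), $a$ depends on $(x,y,n)$ but not on the frequencies. Hence $\sum_j(\Omega_j/\Omega'_j)V_j$ is a strict Lyapunov function for the system with the same $\kappa_j$ and any frequencies $\Omega_j'$. For $\Omega_2'/\Omega_1'=r_0$, that system has a nonzero periodic solution with $\|n\|=T_0$. Thus $\tan\theta<T_0$.

**Step 5: Equality.** The sufficiency in (c) follows from (a). Suppose now that $\tan\theta^*=T_0$. For $\|n\|\le T_0$, the function $\mathcal V$ is nonincreasing, but uniform exponential stability fails by Proposition 1. Hence, for each positive integer $k$, there is a solution $z^k$ with $\mathcal V(z^k(0))=1$ and $\mathcal V(z^k(k))\ge1-1/k$.

These solutions are bounded and equi-Lipschitz. A subsequence converges locally uniformly to some $z$ with $\mathcal V(z)\equiv1$. By (II.5), $a_j^k\to a_j:=-x_j/s_j$ in $L^2_{\rm loc}$, and $(\kappa_3-\kappa_2)y_3\equiv0$. Then $d^k$ also converges in $L^2_{\rm loc}$, and $a^\top d=0$ passes to the limit.

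In the limit, axis $j$ oscillates harmonically with frequency $\nu_j=\Omega_j/\sqrt{s_j}$. Write $a_j=\operatorname{Re}(\zeta_je^{\mathrm i\nu_jt})$, and call the axis *active* if $\zeta_j\ne0$. An active axis has $\kappa_j=\tilde\kappa_j$ and $d_j=\operatorname{Re}(Z_j\zeta_je^{\mathrm i\nu_jt})$, where $Z_3=Z_2$. Therefore
$$0=2a^\top d=\sum_jX_j|\zeta_j|^2+\operatorname{Re}\sum_jZ_j\zeta_j^2e^{2\mathrm i\nu_jt}.$$
Since $Z_j\ne0$, every active axis shares its $\nu_j$ with another active axis. There are only three axes, so at least two are active and all active axes have the same $\nu_j$.

If $\kappa_1=\kappa_2$, then every $s_j=1$, and two active axes have identical gains and $T_{ij}=T_0$. If $\kappa_1<\kappa_2$, then $X_1>0>X_2=X_3$. The constant term vanishes only if axis 1 and another axis $j$ are active. Then $\kappa_j=\kappa_2$ and $\Omega_j/\Omega_1=r_0$, so $T_{1j}=T_0$. ∎

## Appendix III. Proof of Proposition 3

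**Lower bound.** The derivation of (II.5) also applies with $X_j=0$ and $\tilde\kappa_j=h_j=2\mu=\kappa_1$ for all $j$. By Proposition 2(b), $T_0\ge\kappa_1$. In (II.6), $|Z_1|\ge\kappa_1$ because $X_1\ge0$, and
$$|Z_2|^2\ge\min\{\kappa_2,1\}^2(X_2^2+X_2+1)\ge\tfrac34\min\{\kappa_2,1\}^2 .$$
Hence $\sigma^2\le\kappa_1^2+\kappa_1\min\{\kappa_2,1\}\le(1+2/\sqrt3)T_0^2\le\frac94T_0^2$.

The upper bound uses an instability confined to one axis.

**Lemma 2.** *Let $\kappa=\kappa_1$, $\rho>0$ and $N=1+\rho^2>\kappa^2/4$. If*
$$N>(1+\kappa)^2\exp\Big(\pi\kappa\big/\sqrt{N-\kappa^2/4}\Big),$$
*then $\tan\theta^*<\rho$.*

*Proof.* The condition is open in $\rho$, so it suffices to exclude uniform exponential stability for $\|n\|\le\rho$. By the Lie product formula, such stability would persist if the matrix $\frac12(\mathbf A(n)+\mathbf A(-n))$ were also allowed. Take $n$ of norm $\rho$ perpendicular to axis 1. The mean of $(I\pm\hat n)^{-1}$ acts on that axis as multiplication by $1/N$. In the time $\Omega_1t$, one may therefore switch between the systems
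$$x'=y,\qquad y'=-c(x+\kappa y),\qquad c\in\{1,1/N\}.$$

Start at $(-1,0)$, and use $c=1$ until $y'$ first vanishes, at a point $(-\kappa Y,Y)$. Until then, $(x^2+y^2)'=-2\kappa y^2\ge-2\kappa Yx'$. Integration gives $Y^2\ge(1-\kappa Y)^2$, so $Y\ge1/(1+\kappa)$.

Now use $c=1/N$. The function $E=x^2+\kappa xy+Ny^2$ starts at $NY^2$ and satisfies $E'=-\kappa E/N$. The motion is underdamped, so $y$ vanishes within time $\pi N/\sqrt{N-\kappa^2/4}$. At that moment $x^2=E>1$ by hypothesis. Repeating the cycle gives an unbounded solution. ∎

The choice $N=(1+3\kappa)^2$ is admissible, since
$$2\log\frac{1+3\kappa}{1+\kappa}\ge\frac{4\kappa}{1+3\kappa}>\frac{\pi\kappa}{1+2.9\kappa}\ge\frac{\pi\kappa}{\sqrt{N-\kappa^2/4}} .$$
Hence
$$\tan^2\theta^*\le9\kappa_1(1+\kappa_1). \tag{III.1}$$
For $\kappa_2\ge1$, the right side is at most $18\sigma^2$.

**Upper bound.** Put $M=4096$ and $\varepsilon_0=1/(M(M+1))$.

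*Case 1: $\kappa_2\ge\varepsilon_0/2$.* By (III.1), $\tan^2\theta^*\le9(1+2/\varepsilon_0)\sigma^2$.

In the other two cases $\kappa_2<\varepsilon_0/2$, so $\sigma^2=\kappa_1\kappa_2$.

*Case 2: $\varepsilon_0|\Omega_1-\Omega_2|\le\max\{\gamma_1,\gamma_2\}$.* The ratio $r=\Omega_2/\Omega_1$ satisfies $|r-1|\le(\kappa_2/\varepsilon_0)\max\{1,r\}$. So $r\in[\frac12,2]$ and $|r-1|\le2\kappa_2/\varepsilon_0$. By (7), $\tan^2\theta^*\le T_{12}^2\le(2+18/\varepsilon_0^2)\sigma^2$.

*Case 3: $\varepsilon_0|\Omega_1-\Omega_2|>\max\{\gamma_1,\gamma_2\}$.* Keep axis 3 at rest. For $j=1,2$, write $x_j=A_j\cos\phi_j$ and $y_j=-A_j\sin\phi_j$ with $A_j>0$. Define
$$\lambda=\frac{\kappa_2A_2^2}{\kappa_1A_1^2+\kappa_2A_2^2},\qquad \chi=\lambda\sin\phi_1\cos\phi_2-(1-\lambda)\cos\phi_1\sin\phi_2 .$$
Apply the feedback $n=(0,0,M\sigma\sqrt{\lambda(1-\lambda)}\,\chi)$, which has $\|n\|\le M\sigma/2$. With $q_j=-\sin\phi_j+d_j/(\kappa_jA_j)$, system (4) gives $a_j=-A_j(\cos\phi_j+\kappa_jq_j)$ and
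$$\tfrac{d}{dt}\log A_j=\gamma_jq_j\sin\phi_j,\qquad \dot\phi_j=\Omega_j+\gamma_jq_j\cos\phi_j,$$
$$q_1=-\sin\phi_1+M\lambda\chi(\cos\phi_2+\kappa_2q_2),$$
$$q_2=-\sin\phi_2-M(1-\lambda)\chi(\cos\phi_1+\kappa_1q_1).$$
Since $M\kappa_2\le\frac12$, one has $|q_j|\le2(M+1)$. So the solution exists for all time with $A_j>0$. For $U=\sum_j\gamma_j^{-1}\log A_j$,
$$\dot U\ge-2+M\chi^2-2M(M+1)\kappa_2\ge M\chi^2-3. \tag{III.2}$$

It remains to bound the time average of $\chi^2$. The quantity $\chi$ is a convex combination of two numbers in $[-1,1]$ whose product is $S/4$, where
$$S=-\sin2\phi_1\sin2\phi_2=\tfrac12\big[\cos2(\phi_1+\phi_2)-\cos2(\phi_1-\phi_2)\big].$$
Thus $|\chi|\ge\max\{S,0\}/4$, and
$$8|\chi|\ge|S|+S\ge|\sin2\phi_1|+|\sin2\phi_2|-1+S .$$

Each phase $\psi\in\{\phi_1,\phi_2,\phi_1\pm\phi_2\}$ satisfies $|\dot\psi-\nu|\le(4/M)|\nu|$, where $\nu\ne0$ is the same combination of the $\Omega_j$. If $h$ is continuous and periodic with mean zero and $|h|\le1$, then
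$$h(\psi)=h(\psi)\dot\psi/\nu+h(\psi)(1-\dot\psi/\nu).$$
The first term has a bounded integral, and the second has modulus at most $4/M$.

Applying this to the periodic terms above, the lower time average of $8|\chi|$ is at least $4/\pi-1-12/M>\frac14$. By the Cauchy–Schwarz inequality, that of $M\chi^2$ is at least $M/32^2=4$. By (III.2), $U\to\infty$. The solution is unbounded, so $\tan\theta^*\le M\sigma/2$. ∎

## Appendix IV. Proof of Proposition 4

Weyl's theorem is used in the following form. For rationally independent $\Omega=(\Omega_1,\Omega_2,\Omega_3)$, the time averages of a Riemann-integrable function on the torus along $\phi_0+\Omega t$ converge to its mean, uniformly in $\phi_0$.

Let $x_j=A_j\cos\phi_j$ and $y_j=-A_j\sin\phi_j$, and let $\mathbb E$ denote the mean over $\phi$. Put $\mathcal N=\|x\times y\|$ and $\mathcal G(A)=\mathbb E\,\mathcal N$. Since
$$4\mathcal N^2=\Big(\sum_jA_j^2\Big)^2-\Big|\sum_jA_j^2e^{2\mathrm i\phi_j}\Big|^2,$$
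one has $\Lambda(c)=\min_{A\ne0}\frac12\sum_jc_jA_j^2/\mathcal G(A)$. For $n=\varepsilon\tilde n$ with $\|\tilde n\|\le\ell$, system (4) gives
$$a=-x+\varepsilon\big(\tilde n\times x-\operatorname{diag}(c_j)y\big)+O(\varepsilon^2)\|z\|. \tag{IV.1}$$

**Stability for $\ell<\Lambda(c)$.** The function $E=\sum_j(x_j^2+y_j^2)/(2\Omega_j)$ satisfies
$$\dot E\le\varepsilon\Big(\ell\mathcal N-\sum_jc_jy_j^2\Big)+O(\varepsilon^2)E .$$
The bracket has torus mean at most $-\frac12(1-\ell/\Lambda(c))\sum_jc_jA_j^2$. By Weyl's theorem and compactness of $\{E=1\}$, there is an $L$ such that its integral over $[0,L]$ is at most $-1$ along every solution with $\varepsilon=0$ and $E=1$.

On $[0,L]$, true solutions differ from these by $O(\varepsilon)$, uniformly in $\tilde n$. Hence $E(L)\le(1-\varepsilon+O(\varepsilon^2))E(0)$, which gives uniform exponential stability for small $\varepsilon$.

**Instability.** Fix $\beta>0$, and put $c_j'=c_j+\beta/\Omega_j$ and $\ell=\Lambda(c')$. Let $A$ be a minimizer for $c'$ with nonnegative entries. For these amplitudes, let $n_0(\phi)=x\times y/\mathcal N$, with $n_0=0$ where $\mathcal N=0$. That set is closed and null, so $n_0$ is Riemann integrable. Choose the signal $\tilde n(t)=\ell n_0(\Omega t)$.

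In the variables $\zeta_j=(x_j-\mathrm iy_j)e^{-\mathrm i\Omega_jt}$, equation (IV.1) gives a real-linear system
$$\dot\zeta=\varepsilon\mathcal M(\Omega t)\zeta+O(\varepsilon^2)\zeta .$$
Let $\overline{\mathcal M}=\mathbb E\,\mathcal M$. If $A_j>0$, then
$$(\overline{\mathcal M}A)_j=\frac{\Omega_j}{A_j}\,\mathbb E\big[(y_j-\mathrm ix_j)\big(\ell(n_0\times x)_j-c_jy_j\big)\big].$$
The imaginary part vanishes, because $\phi\mapsto-\phi$ fixes $x$ and reverses $y$ and $n_0$.

For the real part, note that $n_0\times x=\nabla_y\mathcal N$ almost everywhere. Shifting all phases by $\pi/2$ maps $(x,y)$ to $(y,-x)$ and preserves $\mathcal N$. With dominated convergence, this gives
$$\mathbb E[y_j\partial_{y_j}\mathcal N]=\mathbb E[x_j\partial_{x_j}\mathcal N]=\tfrac12A_j\partial_j\mathcal G(A).$$
Minimality gives $\ell\,\partial_j\mathcal G(A)=c_j'A_j$. Therefore
$$(\overline{\mathcal M}A)_j=\tfrac12\Omega_j(c_j'-c_j)A_j=\tfrac12\beta A_j .$$
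If $A_j=0$, then $y_j=0$ and $n_0$ is parallel to axis $j$, so $(\overline{\mathcal M}A)_j=0$. Thus $\overline{\mathcal M}$ has the eigenvalue $\beta/2>0$.

By Weyl's theorem, the transition matrix over any window of length $L\ge1$ is $I+\varepsilon L(\overline{\mathcal M}+o(1))+O(\varepsilon^2L^2)$, where $o(1)\to0$ as $L\to\infty$, uniformly in the window. Multiply these matrices, and let first $\varepsilon\to0$ and then $L\to\infty$. The transition matrices over $[k/\varepsilon,(k+1)/\varepsilon]$ are seen to tend to $e^{\overline{\mathcal M}}$, uniformly in $k$.

Split $\zeta=\zeta_++\zeta_-$ according to the eigenvalues of $e^{\overline{\mathcal M}}$ of modulus greater than one and at most one. In adapted norms, every matrix close enough to $e^{\overline{\mathcal M}}$ preserves the cone $|\zeta_-|\le|\zeta_+|$ and expands $|\zeta_+|$ there by a fixed factor greater than one. So an unbounded solution exists for all small $\varepsilon$, and $\limsup\varepsilon^{-1}\tan\theta^*\le\Lambda(c')$. Letting $\beta\to0$ proves the limit formula.

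**Equal damping ratios.** The denominator in the definition of $\Lambda$ is concave and symmetric in $\lambda$, so it is largest at $\lambda_j=\frac13$. There $\mathbb E|\sum_j\lambda_je^{\mathrm i\psi_j}|^2=\frac13$, and Jensen's inequality gives $\Lambda_0\ge\sqrt{3/2}$. ∎

## Appendix V. Proof of Proposition 5

Identify $e_1^\perp$ with $\mathbb C$. If $F_d$ is a nonzero vector in this plane, then $R_d$ is a rotation about $e_1$. With the scaled gains, (2) has the solution $G=\exp(\varphi\hat e_1)$, where $\varphi(0)=\theta$, $\dot\varphi(0)=0$ and
$$J_{11}\ddot\varphi+\eta k_{\omega_1}\dot\varphi+\tfrac12\eta^2(k_{R_2}+k_{R_3})\sin\varphi=0 .$$
Thus $|\varphi|\le\theta$, and $\varphi\to\theta$ locally uniformly as $\eta\to0$. In the plane, (1) becomes
$$m(1-\mathrm i\tan\varphi)\ddot e_p+k_v\dot e_p+k_pe_p=\mathrm iw\tan\varphi,\qquad |w|=mg. \tag{V.1}$$

First freeze $\varphi=\theta$, and put $\rho=\tan\theta>\kappa$. The characteristic roots are $\Omega/q$, where
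$$q=-\kappa/2\pm\sqrt{\kappa^2/4-1+\mathrm i\rho}.$$
One of them has positive real part, because $|\kappa^2/4-1+\mathrm i\rho|>\kappa^2/4+1$. The Laplace transform of the solution from rest has a pole at this root. So that solution is unbounded, and $|e_p(t_1)|>\Gamma$ at some time $t_1$. By continuous dependence, the same holds in (V.1) for small $\eta$ and small initial errors.

At each time, the states of (V.1) with $F_d=0$ form a real affine plane in $\mathbb C^2$. The initial data that reach it during $[0,t_1]$ lie in a smooth image of a three-dimensional set, which is null in $\mathbb C^2$. All other small data give closed-loop solutions on $[0,t_1]$, with $R=R_dG$.

Finally, the full closed loop is smooth where $F_d\times e_1\ne0$, and $\{F_d\times e_3=0\}$ has codimension two in its state space. By the same dimension count, an arbitrarily small further perturbation avoids this set on $[0,t_1]$. ∎

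## Appendix VI. Proof of Proposition 6

Rescale time so that $\sqrt{\underline k_p/m}=1$. Then $\Omega_j\ge1$ and $\gamma_j\le\bar\kappa$ for all admissible gains.

**(a)** Suppose first that $\kappa_1<1/\bar\kappa$, so that $\kappa_1<\frac12$. For $N=5$, the right side of the condition in Lemma 2 is less than $\frac94e^{0.71}<5$. Hence $\tan\theta^*<2\le\bar\kappa$.

Otherwise $\gamma_j\ge\kappa_j\ge1/\bar\kappa$ for all $j$. Take any pair with $\Omega_i\le\Omega_j$. In (II.2), $\nu^2$ is a weighted mean of $\Omega_i^2$ and $\Omega_j^2$ with positive weights. So $q=\nu^{-2}\in(0,1]$ and $0\le1-\Omega_i^2q\le1-q$. Both $\gamma_i\gamma_j$ and $\gamma_j/\gamma_i$ are at most $\bar\kappa^2$, which gives
$$\tan^2\theta^*\le T_{ij}^2\le\bar\kappa^2\big(q+(1-q)^2\big)\le\bar\kappa^2 .$$
Equality throughout requires $q=1$, and then $\Omega_i=\Omega_j=1$ and $\gamma_i=\gamma_j=\bar\kappa$. Since the pair was arbitrary, only the stated scalar gains can attain $\bar\kappa$. They do attain it by Corollary 1.

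**(b)** Take $K_v=\bar k_vI$ and admissible, rationally independent frequencies $\Omega_j$ close to $1$. Then $\kappa_j=\bar\kappa/\Omega_j$. By Proposition 4,
$$\lim_{\bar\kappa\to0}\frac{\tan\theta^*}{\bar\kappa}=\Lambda(\Omega_1^{-1},\Omega_2^{-1},\Omega_3^{-1})\ge\frac{\Lambda_0}{\max_j\Omega_j}.$$
Letting the frequencies approach $1$ proves the claim. ∎
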